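# Local Integration of Prox-Regular Functions from Tilted Slopes in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

Boralugoda and Poliquin proved that two prox-regular functions on a Hilbert space with the same subgradients near $\bar x$, one of them subdifferentially continuous, differ by a constant near $(\bar x,\bar v)$. We obtain this conclusion from scalar data, namely the distances from the points of a fixed set $S$ to attentive localizations of the subdifferentials. The set $S$ must lie sufficiently close to $\bar v$, with a bound that may depend on its shape. Inequalities between the distances suffice if $\bar v$ is interior to the closed convex hull of $S$. The second function then need only be lower semicontinuous, with $\bar v$ as a Fréchet subgradient at $\bar x$. Equalities suffice if both functions are prox-regular and $S$ has dense affine hull. In $\mathbb R^n$, under these respective assumptions on the functions, $n+1$ suitably placed inequalities or $n$ suitably placed equalities are enough, and neither number can be lowered.

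*Keywords:* Prox-regular function, integration of subgradients, slope, tilt, attentive localization, proximal mapping, subgradient flow.

*2020 Mathematics Subject Classification:* Primary 49J52; Secondary 47H05, 34G25.

## 1. Introduction and main results

How much first-order information is needed to recover a nonsmooth function up to an additive constant? The classical answers use the whole subdifferential. This is so for lower semicontinuous (l.s.c.) convex functions; see Rockafellar [13]. It is also so for primal-lower-nice functions, treated by Poliquin [11] in finite dimensions, by Thibault and Zagrodny [15] in Hilbert spaces, and by Ivanov, Konstantinov and Zlateva [9] in Banach spaces.

Boralugoda and Poliquin [1, Theorem 1.2] reached the larger class of prox-regular functions, introduced in [12]. They consider two functions $f,g$ on a Hilbert space that are prox-regular at $\bar x$ for $\bar v$, with $f$ subdifferentially continuous there and $\partial f=\partial g$ near $\bar x$. They prove that $g$ is subdifferentially continuous there too, and that $g-f$ is constant on the set of points near $\bar x$ that have a subgradient near $\bar v$.

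A second line of work uses only the slope $d(0,\partial f(x))$, where $d$ denotes distance. The slope determines l.s.c. convex functions that are bounded below on a Hilbert space. This is due to Boulmezaoud, Cieutat and Daniilidis [2] in the smooth case and to Pérez-Aros, Salas and Vilches [10] in general; see [16] for Banach spaces and [5] for stability. Without convexity, the theorems of [6, 7] on the local slope also prescribe the values of the function on its critical set, and they require compactness or an asymptotic condition.

We use instead the *tilted slopes* $d(s,\partial f(x))$, with $s$ in a fixed set $S$. For convex $f$ these are the slopes of the functions $f-\langle s,\cdot\rangle$. Too few of them do not determine a prox-regular function.

**Example 1.1.** If $e$ is a unit vector orthogonal to $S$, the functions $\langle e,x\rangle^2$ and $-\langle e,x\rangle^2$ have the same tilted slopes for all $s\in S$. In $\mathbb R^n$ such an $e$ exists whenever $S$ has at most $n-1$ points.

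A gradient can be located from its distances to sufficiently many points, but a subdifferential cannot. For instance, a disc and a circumscribed triangle are equally far from three points placed on the outward normals at the points of tangency. Information at different points $x$ therefore has to be combined.

Throughout, $X$ is a real Hilbert space and $f,g:X\to\mathbb R\cup\{\infty\}$ are l.s.c. and finite at $\bar x$. Open and closed balls are written $B(x,\rho)$ and $B[x,\rho]$, and $d(s,\emptyset)=\infty$. We write $\partial f$ for the limiting proximal subdifferential and $\hat\partial f\subset\partial f$ for the Fréchet subdifferential. The *attentive $\varepsilon$-localization* of $\partial f$ at $(\bar x,\bar v)$ is
$$T_f^\varepsilon(x)=\begin{cases}\partial f(x)\cap B(\bar v,\varepsilon)&\text{if }\|x-\bar x\|<\varepsilon\text{ and }|f(x)-f(\bar x)|<\varepsilon,\\ \emptyset&\text{otherwise,}\end{cases}$$
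and $\hat T_f^\varepsilon$ is defined in the same way from $\hat\partial f$. The function $f$ is *prox-regular* at $\bar x$ for $\bar v\in\partial f(\bar x)$, with parameters $\varepsilon,r>0$, if
$$f(x')\ge f(x)+\langle v,x'-x\rangle-\tfrac r2\|x'-x\|^2\quad\text{whenever }v\in T_f^\varepsilon(x),\ x'\in B(\bar x,\varepsilon).$$
It is *subdifferentially continuous* at $\bar x$ for $\bar v$ if $f(x)\to f(\bar x)$ as $(x,v)\to(\bar x,\bar v)$ in the graph of $\partial f$.

We say that $g$ *agrees with $f$ near* $(\bar x,\bar v)$ if, for all small $\rho>0$,
$$\hat T_g^\rho=T_f^\rho\qquad\text{and}\qquad g-f\text{ is constant on }\operatorname{dom}T_f^\rho .$$
When $g$ is prox-regular at $\bar x$ for $\bar v$, one has $\hat T_g^\rho=T_g^\rho$ for small $\rho$. In the two theorems below, the neighborhood of $\bar x$ does not depend on $s$.

**Theorem 1.2 (inequalities).** *Let $f$ be prox-regular at $\bar x$ for $\bar v$ with parameters $\varepsilon,r$, and let $g$ be l.s.c. with $\bar v\in\hat\partial g(\bar x)$. Let $S\subset X$, $0<c\le R$ and $\delta$ satisfy*
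$$B[\bar v,c]\subset\overline{\operatorname{co}}\,S\subset B[\bar v,R],\qquad 20R\sqrt{R/c}\le\delta\le\varepsilon .$$
*Assume that, for some $\gamma\in[0,R]$,*
$$d(s,T_f^\varepsilon(x))\le d(s,\hat T_g^\delta(x))+\gamma\quad\text{for all }s\in S\text{ and all }x\text{ near }\bar x.\tag{1}$$

(a) *If $\gamma=0$, then $g$ agrees with $f$ near $(\bar x,\bar v)$. If moreover $\dim X<\infty$, then $g$ is prox-regular at $\bar x$ for $\bar v$.*

(b) *In general, $d(q,T_f^\varepsilon(x))\le1200\,(R/c)^{3/2}\gamma$ for all $x$ near $\bar x$ and all $q\in\hat T_g^{c/2}(x)$.*

One may take $S=\bar v+tE$, where $E$ is any bounded set with $0\in\operatorname{int}\overline{\operatorname{co}}\,E$ and $t>0$ is small. In $\mathbb R^n$, $E$ can consist of the $n+1$ vertices of a simplex.

**Theorem 1.3 (equalities).** *Let $f$ and $g$ be prox-regular at $\bar x$ for $\bar v$ with parameters $\varepsilon,r$. Let $R>0$, $S\subset B[\bar v,R]$ and $0<\delta\le\varepsilon/5$, and assume that*
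$$\min\{d(s,T_f^\varepsilon(x)),\delta\}=\min\{d(s,T_g^\varepsilon(x)),\delta\}\quad\text{for all }s\in S\text{ and all }x\text{ near }\bar x.\tag{2}$$
*Then $g$ agrees with $f$ near $(\bar x,\bar v)$ in each of the following cases.*

(a) *$20R\le\delta$, and the affine hull of $S$ is dense in $X$.*

(b) *$X=\mathbb R^n$, $20nR\le\delta$, the set $S$ consists of $n$ points of a hyperplane $\Pi$ at distance $b>0$ from $\bar v$, and $\Pi\cap B[\bar v,3b]\subset\operatorname{co}S$.*

The vertices of a suitable regular $(n-1)$-simplex satisfy (b). By Example 1.1 with $\bar x=\bar v=0$, no set of $n-1$ points is enough, and the density in (a) is necessary when $\bar v\in S$.

If $f$ is subdifferentially continuous at $\bar x$ for $\bar v$, the graphs of $T_f^\varepsilon$ and $\partial f$ coincide near $(\bar x,\bar v)$. For small $\delta$, condition (1) with $\gamma=0$ then follows from
$$d(s,\partial f(x))\le d(s,\partial g(x))\quad\text{for all }s\in S\text{ and all }x\text{ near }\bar x.$$
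This applies in particular when $\partial f=\partial g$ near $\bar x$. In that case every pair in the graph of $\partial g$ close to $(\bar x,\bar v)$ lies in the graph of $T_f^\rho$, so Theorem 1.2 gives both conclusions of [1, Theorem 1.2].

The next examples, in which $\bar x=\bar v=0$, delimit the hypotheses.

**Example 1.4 (necessity of the interior point).** Suppose that $0\notin\operatorname{int}\overline{\operatorname{co}}\,S$. By separation there are unit vectors $e_k$ with $\langle s,e_k\rangle\ge-1/k$ for all $s\in S$. Let $f=0$ and
$$g(x)=\min\Big\{0,\ \inf_{k\ge1}\tfrac2k\big(\tfrac1k-\langle e_k,x\rangle\big)\Big\}.$$
Then $g$ is Lipschitz, $g(0)=0$ and $g\ge-\frac12\|\cdot\|^2$, so $0\in\hat\partial g(0)$. At each point one of the affine functions defining $g$, possibly $0$, is active. Hence every Fréchet subgradient $q$ of $g$ is $0$ or some $-2e_k/k$, and it satisfies $\|q-s\|\ge\|s\|$ for $s\in S$. So (1) holds with $\gamma=0$, although $g(2e_k/k)<0$. In particular, $n$ inequalities never suffice in $\mathbb R^n$.

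**Example 1.5 (necessity of the Fréchet subgradient).** On $\mathbb R$, the functions $f=0$ and $g(x)=\min\{0,-x\}$ satisfy (1) with $\gamma=0$ and $\delta<1$, and $0\in\partial g(0)$. They do not agree near $(0,0)$.

**Example 1.6 (linear independence is not enough).** On $\mathbb R^2$ let $f_\pm(x)=\alpha(x_1-x_2)\pm x_2^2$ if $x_1\ge x_2$, and $f_\pm(x)=\infty$ otherwise, where $\alpha>0$ is small. Both functions are prox-regular at $0$ for $0$. Let $S=\{\alpha(2,-1),\alpha(3,-1)\}$.

Put $a_\pm=(\alpha,-\alpha\pm2x_2)$. The subdifferential of $f_\pm$ is $\{a_\pm\}$ for $x_1>x_2$ and $a_\pm+\mathbb R_+(-1,1)$ for $x_1=x_2$. For $|x_2|<\alpha/2$, its point nearest to either $s\in S$ is $a_\pm$, and $\|s-a_+\|=\|s-a_-\|$. Thus (2) holds. But $(0,\pm2t)\in\partial f_\pm(t,t)$ and $(f_+-f_-)(t,t)=2t^2$. So some condition on the position of the $n$ points is needed in Theorem 1.3(b).

**Example 1.7 (role of the inner product).** On $\mathbb R^2$ let $f=0$, $g(x)=(x_1-x_2)^2$ and $S=\alpha\{(1,2),(2,1),(-1,-1)\}$. Then $0\in\operatorname{int}\operatorname{co}S$ and $\|\nabla g(x)-s\|_1=\|s\|_1$ near $0$. Both theorems therefore fail if distances between subgradients are measured in the $\ell^1$ norm.

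We do not classify all the $n$-point sets for which Theorem 1.3 holds, and the numerical constants are not optimized.

## 2. Proofs of the main results

After a translation and the subtraction of affine functions, we may assume that $\bar x=\bar v=0$ and $f(0)=g(0)=0$.

Let $\mathcal C_r$ be the class of functions $u:X\to\mathbb R$ such that $u+\frac r2\|\cdot\|^2$ is convex and Lipschitz, $u(0)=0$ and $0\in\partial u(0)$. We use the following standard facts about $u\in\mathcal C_r$. The sets $\partial u(x)=\hat\partial u(x)$ are nonempty, closed and convex, the graph of $\partial u$ is closed, and
$$\langle v-v',x-x'\rangle\ge-r\|x-x'\|^2\quad\text{for }v\in\partial u(x),\ v'\in\partial u(x').\tag{3}$$
For $0<\lambda<1/r$, the function $u+\|\cdot-z\|^2/(2\lambda)$ has a unique minimizer $y=P_\lambda^uz$, characterized by $(z-y)/\lambda\in\partial u(y)$. It is Lipschitz in $z$ and continuous in $(\lambda,z)$, and $P^u_\lambda0=0$. Along a Lipschitz curve $y(\cdot)$, for almost every $t$,
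$$\tfrac{d}{dt}u(y(t))=\langle v,\dot y(t)\rangle\quad\text{for all }v\in\partial u(y(t)).\tag{4}$$
The same chain rule holds for convex Lipschitz functions.

We also use *Stegall's principle* [4, Chapter 1, Theorem 4.1]. If $\varphi$ is l.s.c., bounded below and not identically $\infty$ on a closed ball, then $\varphi-\langle\zeta,\cdot\rangle$ attains its minimum on that ball for a dense set of $\zeta\in X$.

The first two lemmas are versions of known arguments, namely the use of Moreau envelopes in [1, 12] and the convex models of Rockafellar [14]. We prove them because we need explicit radii.

**Lemma 2.1.** *Let $u\in\mathcal C_r$ and $\sigma>0$, and let $g$ be l.s.c. with $g(0)=0$ and $0\in\hat\partial g(0)$. Assume that $\hat T_g^\sigma(x)\subset\partial u(x)$ for $x$ near $0$. Then there are $\rho,\lambda>0$ such that, whenever $\|x\|<\rho$ and $v\in\partial u(x)\cap B[0,\sigma/4]$, one has $g(x)=u(x)$ and*
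$$g(x')\ge g(x)+\langle v,x'-x\rangle-\tfrac1{2\lambda}\|x'-x\|^2\quad\text{for }\|x'\|<\rho.\tag{5}$$

**Proof.** Put $\beta=3\sigma/10$. Choose $\rho_0\in(0,\sigma)$ such that the assumed inclusion and the bound $g\ge-\beta\|\cdot\|$ hold on $B[0,\rho_0]$. Choose $\lambda\in(0,1/r)$ with $4\lambda\beta<\rho_0$ and $4\lambda\beta^2<\sigma$, and write $P=P_\lambda^u$. On $Z=B(0,\lambda\beta)$ consider the continuous function
$$m(z)=\inf_{\|y\|\le\rho_0}\big\{g(y)+\tfrac1{2\lambda}\|y-z\|^2\big\}.$$
Suppose that $y$ attains this infimum, and let $q=(z-y)/\lambda$. Comparison with the point $0$ gives
$$-\lambda\beta(\beta+\|q\|)\le g(y)\le\tfrac\lambda2(\beta^2-\|q\|^2).$$
Hence $\|q\|\le3\beta$, $\|y\|\le4\lambda\beta$ and $|g(y)|\le4\lambda\beta^2$. It follows that $q\in\hat T_g^\sigma(y)\subset\partial u(y)$, so $y=Pz$. By Stegall's principle the infimum is attained for a dense set of $z$. Since $m$ and $P$ are continuous and $g$ is l.s.c., it is attained at $Pz$ for every $z\in Z$.

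Let $h(z)=g(Pz)-u(Pz)$. The minimality of $Pz$ for $g$ and of $Pz'$ for $u$ gives
$$h(z')-h(z)\ge-\lambda^{-1}\langle Pz'-Pz,z'-z\rangle .$$
Exchanging $z$ and $z'$ shows that $|h(z')-h(z)|=O(\|z'-z\|^2)$. So $h=h(0)=0$ on $Z$.

Finally, take $\rho=\lambda\sigma/20$. For $(x,v)$ as in the statement, $z=x+\lambda v$ belongs to $Z$ and $Pz=x$. Thus $g(x)=u(x)$, and (5) expresses the minimality of $x$. □

**Lemma 2.2.** *Let $f$ be prox-regular at $0$ for $0$ with parameters $\varepsilon,r$, and let $f(0)=0$. There is $u\in\mathcal C_r$, called a model of $f$, such that*

(a) *$v\in T_f^\varepsilon(x)$ implies $u(x)=f(x)$ and $v\in\partial u(x)$;*

(b) *$\partial u(x)\cap B[0,\varepsilon/4]\subset T_f^\varepsilon(x)$ for $x$ near $0$.*

*In particular, for small $\rho$ we have $T_f^\rho=T_u^\rho$, and $f=u$ on the domain of this mapping.*

**Proof.** Let
$$u(x)=\sup\big\{f(y)+\langle v,x-y\rangle-\tfrac r2\|x-y\|^2:\ y\in X,\ v\in T_f^\varepsilon(y)\big\}.$$
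Then $u+\frac r2\|\cdot\|^2$ is a supremum of affine functions with bounded coefficients, so it is convex and Lipschitz. Prox-regularity gives $u\le f$ on $B(0,\varepsilon)$. This implies (a), and hence $u\in\mathcal C_r$. Part (b) follows from Lemma 2.1 with $g=f$ and $\sigma=\varepsilon$, together with the continuity of $u$. □

The next proposition turns inequalities between distances into an inclusion. The factor $1-\eta$ in its proof is a familiar device for eikonal equations [8] and for slopes [6, 9]. Here it is combined with a truncation centered at a point of $S$ and a continuation in $\eta$.

**Proposition 2.3.** *Let $U$ be convex and Lipschitz on $X$, and let $g$ be l.s.c., with $U(0)=g(0)=0$ and $0\in\hat\partial g(0)$. Let $B[0,c]\subset\overline{\operatorname{co}}\,S\subset B[0,R]$, where $0<c\le R$. Let $\gamma\in[0,R]$ and $K=6R\sqrt{R/c}$. Assume that, whenever $\|x\|$ and $|g(x)|$ are small enough,*
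$$d(s,\partial U(x))\le\|q-s\|+\gamma+r\|x\|\quad\text{for all }s\in S,\ q\in\hat\partial g(x)\cap B[0,K+2R].\tag{6}$$
*Then $d(0,\partial U(0))\le36K\gamma/c$.*

**Proof.** Fix $s_0\in S$. Taking $x=q=0$ in (6) gives $d(s_0,\partial U(0))\le2R$, so $d(0,\partial U(0))\le3R$. This proves the assertion if $\eta_0:=6K\gamma/R^2$ is at least $1/2$. Assume from now on that $\eta_0<1/2$. Put $\Lambda=R^2/c$, $W=B[s_0,K]$ and
$$V(x)=\inf_y\{U(y)+\langle s_0,x-y\rangle+K\|x-y\|\}.$$
We have $V\le U$, and any $a\in\partial U(x)\cap W$ gives $V\ge U(x)+\langle a,\cdot-x\rangle$. Such an $a$ exists for $x=0$. Hence $V$ is finite, convex and Lipschitz, $V(0)=0$, and $\emptyset\ne\partial V(x)\subset W$ for all $x$. Moreover,
$$\partial U(x)\cap W\ne\emptyset\ \Longrightarrow\ \partial V(x)=\partial U(x)\cap W.\tag{7}$$

**Claim 1.** *Let $\eta\in(\eta_0,1)$ and $\kappa=\Lambda\eta$. There are no sequences $x_k\to0$, $\zeta_k\to0$ and unit vectors $e_k$ such that $g(x_k)\to0$ and, uniformly for $a\in\partial V(x_k)$,*
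$$(1-\eta)a-\kappa e_k+\zeta_k\in\hat\partial g(x_k),\qquad(1-\eta)\langle a,e_k\rangle\ge\kappa-o(1).\tag{8}$$

*Proof of Claim 1.* Suppose that there are, and let $q$ be the subgradient in (8). The error terms below are uniform in $a\in\partial V(x_k)$ and $s\in S$. The inequality in (8) gives $\|q\|^2\le(1-\eta)\|a\|^2+o(1)$. Thus $\|q\|\le K+R+o(1)$, so (6) applies, and
$$\|q-s\|^2\le(1-\eta)\|a-s\|^2+\eta R^2+2\kappa\langle e_k,s\rangle+o(1).$$
For large $k$ we also have $\gamma(2\|q-s\|+\gamma)\le3K\gamma\le\eta R^2/2$. Put $\ell_k(s)=d(s,\partial U(x_k))$ and $m_k(s)=d(s,\partial V(x_k))$. Squaring (6) and minimizing over $a$ yields
$$\ell_k(s)^2\le(1-\eta)m_k(s)^2+\eta R^2\Big(\frac32+\frac2c\langle e_k,s\rangle\Big)+o(1).\tag{9}$$
Note that
$$R^2\Big(\frac32+\frac2c\langle e_k,s\rangle\Big)\le\frac{7R^3}{2c}<(K-4R)^2.$$
Since $m_k(s_0)\le K$, inequality (9) first gives $\ell_k(s_0)<K$ for large $k$. Then $m_k(s_0)=\ell_k(s_0)$ by (7), and (9) improves to $\ell_k(s_0)<K-4R$.

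For any $s\in S$ it follows that $\ell_k(s)<K-2R$, so the point of $\partial U(x_k)$ nearest to $s$ lies in $W$. Hence $m_k(s)=\ell_k(s)$, and (9) implies
$$0\le\tfrac32+\tfrac2c\langle e_k,s\rangle+o(1)\quad\text{for all }s\in S.$$
This is impossible, because $\inf_{s\in S}\langle e_k,s\rangle\le-c$.

**Claim 2.** *For every $\eta\in(\eta_0,1]$,*
$$\mu(\eta):=\liminf_{x\to0,\ x\ne0}\frac{g(x)-(1-\eta)V(x)}{\|x\|}>-\Lambda\eta .$$

*Proof of Claim 2.* We have $\mu(1)\ge0$. Since $V$ is Lipschitz, $\mu$ is either identically $\infty$ or finite and continuous. If the claim fails, there is therefore $\eta\in(\eta_0,1)$ with $\mu(\eta)=-\kappa$, where $\kappa=\Lambda\eta$.

Let $\varphi=g-(1-\eta)V+\kappa\|\cdot\|$, so that $\liminf\varphi(x)/\|x\|=0$. Choose $y_k\to0$ with $t_k=\|y_k\|>0$, and positive numbers $\beta_k\to0$, such that
$$\varphi(y_k)\le\beta_kt_k,\qquad\varphi\ge-\beta_kt_k\ \text{ on }B[y_k,t_k/2].$$
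By Stegall's principle there is $\xi_k$ with $\|\xi_k\|\le\beta_k$ such that
$$\varphi(x)+12\beta_kt_k^{-1}\|x-y_k\|^2+\langle\xi_k,x-y_k\rangle$$
attains its minimum over this ball at some $x_k$. On the boundary this function is at least $\frac32\beta_kt_k$, so $x_k$ is an interior point. Also $|\varphi(x_k)|\le3\beta_k\|x_k\|$, whence $g(x_k)\to0$.

Since $V$ is convex and the norm is smooth at $x_k\neq0$, minimality gives the inclusion in (8), with $e_k=x_k/\|x_k\|$ and $\|\zeta_k\|\le13\beta_k$. For $a\in\partial V(x_k)$, convexity and $0\in\hat\partial g(0)$ give
$$(1-\eta)\langle a,x_k\rangle\ge(1-\eta)V(x_k)=g(x_k)+\kappa\|x_k\|-\varphi(x_k)\ge(\kappa-o(1))\|x_k\|.$$
This contradicts Claim 1.

**Claim 3.** *For every $\eta\in(\eta_0,1)$ we have $(1-\eta)\,d(0,\partial V(0))\le\kappa:=\Lambda\eta$.*

*Proof of Claim 3.* Otherwise there are a unit vector $e$ and $\alpha>0$ such that $(1-\eta)V(te)\le-(\kappa+\alpha)t$ for small $t>0$. By Claim 2 there is $\kappa'<\kappa$ such that $g-(1-\eta)V\ge-\kappa'\|\cdot\|$ on some ball $B[0,\rho]$.

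Let $t_k\downarrow0$. Stegall's principle gives $\zeta_k\to0$ and minimizers $x_k$, over this ball, of
$$g(x)-(1-\eta)V(x)+\kappa\|x-t_ke\|-\langle\zeta_k,x\rangle .$$
Comparison with $x=0$ gives
$$g(x_k)-(1-\eta)V(x_k)+\kappa\|x_k-t_ke\|\le\kappa t_k+\|\zeta_k\|\|x_k\|.\tag{10}$$
Hence $(\kappa-\kappa'-\|\zeta_k\|)\|x_k\|\le2\kappa t_k$. So $\|x_k\|=O(t_k)$, $g(x_k)\ge-o(t_k)$ and $g(x_k)\to0$. Using (10) again, for large $k$ we get
$$(1-\eta)\big(V(x_k)-V(t_ke)\big)\ge\kappa\|x_k-t_ke\|+\alpha t_k-o(t_k)>\kappa\|x_k-t_ke\|.$$
In particular $x_k\ne t_ke$. With $e_k=(x_k-t_ke)/\|x_k-t_ke\|$, convexity of $V$ gives the inequality in (8), and minimality gives the inclusion. This again contradicts Claim 1.

By (7), $\partial V(0)\subset\partial U(0)$. Letting $\eta\downarrow\eta_0$ in Claim 3 gives $d(0,\partial U(0))\le2\Lambda\eta_0=12K\gamma/c$. □

For Theorem 1.3 we show that equality of tilted slopes passes from two tilts to the segment joining them. Differentiating the difference of two functions along a subgradient flow is the method of [10], a first version of which is attributed to Baillon in [6]. We combine it with the classical control-theoretic device of rapid switching. The delicate point is to keep the subgradients along the flow below the truncation level.

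Given $u,w\in\mathcal C_r$ and an open set $\Omega$, call $s\in X$ *$\delta$-good* if
$$\min\{d(s,\partial u(x)),\delta\}=\min\{d(s,\partial w(x)),\delta\}\quad\text{for all }x\in\Omega .$$

**Proposition 2.4.** *If $s_0$ and $s_1$ are $\delta$-good and $D=\|s_1-s_0\|$, then every point of $[s_0,s_1]$ is $(\delta-8D)$-good.*

**Proof.** Let $D>0$. It suffices to prove that $\bar s=s_0+\theta(s_1-s_0)$ is $(\delta-4D)$-good for $0<\theta\le1/4$. Indeed, by symmetry this covers both outer quarters of the segment, and the argument can be repeated on the middle half. The total loss is $4D+2D+\dots=8D$, and the midpoint is covered by continuity.

Since $u$ and $w$ can be exchanged, we need only prove that
$$x_0\in\Omega,\quad a\in\partial u(x_0),\quad\|a-\bar s\|<\delta-4D\quad\Longrightarrow\quad d(\bar s,\partial w(x_0))\le\|a-\bar s\|.\tag{11}$$
The functions $F=u(x_0+\cdot)+\frac r2\|\cdot\|^2$ and $G=w(x_0+\cdot)+\frac r2\|\cdot\|^2$ are convex and Lipschitz, say with constant $L$, and $a\in\partial F(0)$.

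For $\tau>0$, let $s(t)$ be the $\tau$-periodic function equal to $s_1$ on $[0,\theta\tau)$ and to $s_0$ on $[\theta\tau,\tau)$. Put $\xi(t)=s(t)-\bar s$ and $\Xi(t)=\int_0^t\xi$. Since $\xi$ has mean zero, $\|\Xi\|\le\tau D$. Consider the solution of
$$\dot y\in-\partial F(y)+a+\xi(t),\qquad y(0)=0 .$$
Between switching times this is the subgradient flow of the convex function $\Phi=F-\langle a+\xi,\cdot\rangle$. By [3, Theorem 3.1], such a flow exists, is Lipschitz in time and is nonexpansive in the initial point. Its right speed is $d(0,\partial\Phi(y(t)))$, which is nonincreasing. At a switching time the speed can increase by at most $D$.

**Claim 1.** *$\|\dot y\|\le7D/2$ almost everywhere.*

*Proof of Claim 1.* First consider a subgradient curve $x(\cdot)$ of $\Phi$ on $[0,T]$, with final speed $\sigma=d(0,\partial\Phi(x(T)))$. Convexity and (4) give
$$-\tfrac d{dt}\tfrac12\|x(t)-x(T)\|^2\ge\Phi(x(t))-\Phi(x(T))=\int_t^T\|\dot x\|^2\ge(T-t)\sigma^2 .$$
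After integration,
$$\sigma\le\|x(T)-x(0)\|/T.\tag{12}$$

Monotonicity of $\partial F$ gives $\frac d{dt}\frac12\|y\|^2\le\langle\xi,y\rangle$, so $\|y(\tau)\|\le\int_0^\tau\|\xi\|\le2\theta\tau D$. By periodicity and nonexpansiveness,
$$\|y((k+1)\tau)-y(k\tau)\|\le2\theta\tau D\quad\text{for all }k\ge0.$$
Let $\sigma_k$ be the right speed at time $k\tau$; then $\sigma_0\le D$. In the period starting at $k\tau$, the displacement during the first phase is at most $\theta\tau\sigma_k$. The displacement during the second phase is therefore at most $\theta\tau(2D+\sigma_k)$. By (12),
$$\sigma_{k+1}\le D+\frac{\theta}{1-\theta}(2D+\sigma_k)\le D+\frac{2D+\sigma_k}3 .$$
By induction $\sigma_k\le5D/2$. The switch inside a period adds at most $D$, which proves the claim.

**Claim 2.** *$y\to0$ uniformly on $[0,1]$ as $\tau\to0$.*

*Proof of Claim 2.* Let $p=a+\xi-\dot y$, so that $p\in\partial F(y)$ almost everywhere. By monotonicity,
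$$\tfrac d{dt}\tfrac12\|y-\Xi\|^2=\langle a-p,y-\Xi\rangle\le\langle p-a,\Xi\rangle\le2L\tau D,$$
and the claim follows.

We now prove (11). Below, $o(1)$ refers to $\tau\to0$ and is uniform over almost all $t\in[0,1]$. We have $\dot y+p-s=a-\bar s$, so Claim 1 gives $\|p-s\|<\delta-D/2$. Since $s(t)$ is $\delta$-good, Claim 2 shows that for small $\tau$ there is $q\in\partial G(y)$ with $\|q-s\|\le\|p-s\|+2r\|y\|$. Expanding the squares and using (4), we obtain
$$\|\dot y+q-s\|^2\le\|a-\bar s\|^2+2\tfrac d{dt}(G-F)(y)+o(1).\tag{13}$$

Let $\bar s+z$ be the projection of $\bar s$ on $\partial G(0)=\partial w(x_0)$. The mapping $\partial G$ is bounded and its graph is sequentially closed for the norm-weak topology. Hence $\langle z,q-\bar s\rangle\ge\|z\|^2-o(1)$, and so
$$\|\dot y+q-s\|^2\ge2\langle z,\dot y+q-s\rangle-\|z\|^2\ge\|z\|^2+2\langle z,\dot y-\xi\rangle-o(1).\tag{14}$$
Together, (13) and (14) give an inequality in which $q$ does not appear. Integrate it over $[0,1]$ and let $\tau\to0$. Since $y(1)\to0$ and $\Xi(1)\to0$, we get $\|z\|\le\|a-\bar s\|$. □

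**Lemma 2.5.** *Let $u,w\in\mathcal C_r$. Assume that $\partial u(x)\cap\partial w(x)\ne\emptyset$ whenever $(x,p)$ is near $(0,0)$ and $p\in\partial u(x)\cup\partial w(x)$. Then, for small $\rho$, we have $T_u^\rho=T_w^\rho$, and $u=w$ on the domain of this mapping.*

**Proof.** Fix $\lambda\in(0,1/r)$ and let $z$ be small. By (4), $w-u$ is constant along the curve $t\mapsto P_\lambda^u(tz)$, $0\le t\le1$. Hence $w=u$ at $P_\lambda^uz$, and likewise at $P_\lambda^wz$. With $k=\|\cdot-z\|^2/(2\lambda)$, it follows that
$$(u+k)(P_\lambda^wz)=(w+k)(P_\lambda^wz)\le(w+k)(P_\lambda^uz)=(u+k)(P_\lambda^uz).$$
By uniqueness of the minimizer, $P_\lambda^wz=P_\lambda^uz$. Apply this with $z=x+\lambda p$. □

The two theorems now follow.

**Proof of Theorem 1.2.** Let $u$ be a model of $f$. Take $x_0$ near $0$ and $q_0\in\hat T_g^{c/2}(x_0)$. We apply Proposition 2.3 to
$$\tilde g(x)=g(x_0+x)-g(x_0)-\langle q_0,x\rangle,\qquad U(x)=u(x_0+x)-u(x_0)-\langle q_0,x\rangle+\tfrac r2\|x\|^2,$$
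with $S-q_0$, $c/2$ and $3R/2$ in place of $S$, $c$ and $R$. The corresponding constant satisfies $K<16R\sqrt{R/c}$, so $K+3R+c/2<\delta$. Hence (6) follows from (1) and Lemma 2.2(a). We obtain
$$d(q_0,\partial u(x_0))\le72K\gamma/c\le1200\,(R/c)^{3/2}\gamma .\tag{15}$$
For $s\in S$, condition (1) also gives $d(q_0,\partial u(x_0))\le2\|q_0-s\|+\gamma\le4R$. The point of $\partial u(x_0)$ nearest to $q_0$ therefore has norm at most $5R\le\varepsilon/4$. By Lemma 2.2(b) it belongs to $T_f^\varepsilon(x_0)$. This proves (b).

Let $\gamma=0$. Then (15) says that $\hat T_g^{c/2}(x)\subset\partial u(x)$ near $0$. By Lemmas 2.1 and 2.2, for small $\rho$ we have $\hat T_g^\rho=T_u^\rho=T_f^\rho$, and $g=u=f$ on the common domain.

If $\dim X<\infty$, limiting subgradients are norm limits of proximal subgradients, taken at points where the values of $g$ converge. So $T_g^{c/2}(x)\subset\partial u(x)$ near $0$ as well, and (5) shows that $g$ is prox-regular. □

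**Proof of Theorem 1.3.** Let $u$ and $w$ be models of $f$ and $g$. Since $\delta+R<\varepsilon/4$, Lemma 2.2 and (2) show that all points of $S$ are $\delta$-good for some open ball $\Omega$ about $0$.

Let $p\in\partial u(x)$ with $(x,p)$ near $(0,0)$, and write $A=\partial u(x)$ and $A'=\partial w(x)$. By Lemmas 2.2 and 2.5 and symmetry, it suffices to prove that $A\cap A'\ne\emptyset$. We may assume that $x\in\Omega$ and $\|p\|\le R$, so that $d(\cdot,A)\le2R$ on $\operatorname{co}S$. Recall that $\frac12d(\cdot,A)^2$ is differentiable, with gradient $s-\operatorname{proj}_As$ at $s$.

(a) Fix $s_0\in S$, and let $a$ and $a'$ be its projections on $A$ and $A'$. For $s\in S$, all points of $[s_0,s]$ are $4R$-good by Proposition 2.4. Hence $d(\cdot,A)=d(\cdot,A')$ on this segment. Differentiating the squared distances at $s_0$ gives $\langle a-a',s-s_0\rangle=0$. The affine hull of $S$ is dense, so $a=a'$.

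(b) Applying Proposition 2.4 at most $n-1$ times shows that all points of $\operatorname{co}S$ are $4R$-good. Thus $d(\cdot,A)=d(\cdot,A')$ on $\operatorname{co}S$.

Write $\Pi=\{H=0\}$, where $H(v)=\langle v,\nu\rangle+b$ and $\|\nu\|=1$. Fix $\lambda\in(0,1/(5r)]$ with $B[0,3\lambda b]\subset\Omega$, and assume that $\|x\|\le\lambda b/4$ and $\|p\|\le b/20$. Put $h=H(p)\in(0,21b/20]$ and $s=p-h\nu\in\Pi$. The set $\operatorname{co}S$ contains the disc in $\Pi$ with center $-b\nu$ and radius $\sqrt8\,b$. Since $\|s+b\nu\|\le\|p\|$, it follows that
$$\Pi\cap B[s,5h/2]\subset\operatorname{co}S.\tag{16}$$

Let $a$ and $a'$ be the projections of $s$ on $A$ and $A'$. Differentiation along $\Pi$ shows that $a-a'$ is parallel to $\nu$. Also $\|a'-s\|=\|a-s\|\le h$, so $H(a')=\pm H(a)$. The projection inequality $\langle s-a,p-a\rangle\le0$ reads $\|s-a\|^2\le hH(a)$, so $H(a)\ge0$. To obtain $a=a'$, it remains to exclude $H(a')<0$.

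Suppose that $H(a')<0$. For $0<t\le1$ put
$$s_t=s+th\nu,\qquad y_t=P^w_{t\lambda}(x+t\lambda s_t),\qquad q_t=s_t-\frac{y_t-x}{t\lambda}\in\partial w(y_t).$$
These depend continuously on $t$. Applying (3) to $(y_t,q_t)$ and $(x,a')$ gives
$$\|q_t-s_t\|\le\frac{\|a'-s_t\|}{1-rt\lambda}\le\frac{5h}2 .\tag{17}$$
In particular $\|y_t\|\le3\lambda b$, so $y_t\in\Omega$.

As $t\to0$ we have $y_t\to x$. By (17), every cluster point of $q_t$ is then a point of $A'$ within distance $\|a'-s\|$ of $s$. Hence $q_t\to a'$, and $H(q_t)<0$ for small $t$. On the other hand, $q_1=(z-P_\lambda^wz)/\lambda$ with $z=x+\lambda p$. So $H(q_1)>0$ when $(x,p)$ is close enough to $(0,0)$.

There is therefore $t\in(0,1)$ with $q_t\in\Pi$. By (16) and (17), $q_t\in\operatorname{co}S$, so $q_t$ is $4R$-good. Since $q_t\in\partial w(y_t)$, we conclude that $q_t\in\partial u(y_t)$. Now $\langle y_t-x,\nu\rangle=t^2\lambda h>0$, and hence
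$$\langle q_t-p,y_t-x\rangle=-\frac{\|y_t-x\|^2}{t\lambda}-(1-t)h\langle\nu,y_t-x\rangle<-r\|y_t-x\|^2 .$$
This contradicts (3) for $u$. Thus $a=a'\in A\cap A'$. □

## References

[1] S. Boralugoda, R. A. Poliquin: Local integration of prox-regular functions in Hilbert spaces, J. Convex Analysis 13(1) (2006) 27–36.

[2] T. Z. Boulmezaoud, P. Cieutat, A. Daniilidis: Gradient flows, second-order gradient systems and convexity, SIAM J. Optim. 28 (2018) 2049–2066.

[3] H. Brézis: Opérateurs Maximaux Monotones et Semi-Groupes de Contractions dans les Espaces de Hilbert, North-Holland, Amsterdam (1973).

[4] F. H. Clarke, Yu. S. Ledyaev, R. J. Stern, P. R. Wolenski: Nonsmooth Analysis and Control Theory, Springer, New York (1998).

[5] A. Daniilidis, D. Drusvyatskiy: The slope robustly determines convex functions, arXiv:2303.16277 (2023).

[6] A. Daniilidis, T. M. Le, D. Salas: Metric compatibility and determination in complete metric spaces, arXiv:2308.14877 (2023).

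[7] A. Daniilidis, D. Salas: A determination theorem in terms of the metric slope, Proc. Amer. Math. Soc. 150 (2022) 4325–4333.

[8] H. Ishii: A simple, direct proof of uniqueness for solutions of the Hamilton–Jacobi equations of eikonal type, Proc. Amer. Math. Soc. 100 (1987) 247–251.

[9] M. Ivanov, M. Konstantinov, N. Zlateva: Subdifferential determination of a primal lower regular function on a Banach space, arXiv:2502.13466 (2025).

[10] P. Pérez-Aros, D. Salas, E. Vilches: Determination of convex functions via subgradients of minimal norm, Math. Program. 190 (2021) 561–583.

[11] R. A. Poliquin: Integration of subdifferentials of nonconvex functions, Nonlinear Analysis 17 (1991) 385–398.

[12] R. A. Poliquin, R. T. Rockafellar: Prox-regular functions in variational analysis, Trans. Amer. Math. Soc. 348 (1996) 1805–1838.

[13] R. T. Rockafellar: Characterization of the subdifferentials of convex functions, Pacific J. Math. 17 (1966) 497–510.

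[14] R. T. Rockafellar: Variational convexity and the local monotonicity of subgradient mappings, Vietnam J. Math. 47 (2019) 547–561.

[15] L. Thibault, D. Zagrodny: Integration of subdifferentials of lower semicontinuous functions on Banach spaces, J. Math. Anal. Appl. 189 (1995) 33–58.

[16] L. Thibault, D. Zagrodny: Determining functions by slopes, Commun. Contemp. Math. 25(7) (2023) 2250014.
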